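\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\egd}{\varepsilon_{\mathrm{GD}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{\emph{#1.}} }
\newcommand{\sketch}{\noindent\textit{Proof Sketch.} }

\title{Hidden State Makes One Shuffle as Private as Full-Batch Training\\ (Unless a Single Step Leaks Too Much)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing last-iterate privacy analyses of noisy mini-batch gradient descent under ``shuffle and partition'' condition on the permutation. At fixed batch size, step-size and noise, such R\'enyi DP bounds cannot decay faster than $1/n$ in the dataset size $n$. For strongly convex smooth losses, we prove that the true rate is $1/n^2$, for any number of epochs, even though one permutation is reused throughout. We also find the leading constant. Suppose that the privacy cost of one step is bounded, and that either this cost vanishes or the effective training horizon grows. Then the worst-case privacy loss is asymptotically equal to that of full-batch noisy gradient descent. Finally, without these two conditions, we determine the worst-case loss at every R\'enyi order $\alpha\ge2$ up to a universal constant factor in the noise scale.
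\end{abstract}

\section{Introduction}

Implementations of DP-SGD~\cite{abadi} usually shuffle the data, cut it into mini-batches, and publish only the final model. Two things are then hidden from the adversary: the intermediate iterates and the permutation. A tight privacy analysis has to use both.

The benefit of hiding the iterates is known as amplification by iteration~\cite{fmtt,balle,cys}. For shuffled mini-batches and strongly convex smooth losses, Ye and Shokri~\cite{ys} proved a R\'enyi DP bound that converges as the number of epochs grows. They bound the loss for each fixed order and then average over orders. Later work treats independently sampled batches~\cite{at} and weakens the assumptions on the loss~\cite{cl,kr}. Bok, Su and Altschuler~\cite{bsa} found the exact privacy of full-batch noisy gradient descent (noisy GD) and gave Gaussian DP bounds for a fixed cyclic order. To our knowledge, all converging bounds for shuffled batches on these losses still condition on the permutation.

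The benefit of hiding the permutation is known as amplification by shuffling~\cite{efmrtt,fmt}. These results concern one pass and are extended by composition. This requires a fresh permutation in each epoch and gives a bound that grows with the number of epochs. The two kinds of argument are hard to combine when a permutation is reused, since the intermediate iterates gradually reveal it.

\para{Contributions} We characterize the privacy loss when both are hidden, under the assumptions of~\cite{ys}.
\textbf{(i)} We improve the rate in \cite[Theorem 4.2]{ys} from $1/n$ to $1/n^2$, uniformly in the number of epochs, and we find the optimal leading constant. It is the constant of full-batch noisy GD (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\textbf{(ii)} We give upper and lower bounds for all orders $\alpha\ge2$ that match up to a universal factor in the noise scale (Theorem~\ref{thm:all}).
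\textbf{(iii)} We show that no analysis that reveals the permutation can beat $1/n$ (Proposition~\ref{prop:public}).

The results also hold under reshuffling in every epoch. They cover convex losses as well, for which the full-batch benchmark grows with the number of steps.

\section{Overview of the setting and the method}

The dataset has $n$ records, the batch size is $b$, and an epoch has $m=n/b\ge2$ steps, where $m$ is an integer. Under \emph{shuffle and partition}, one uniform permutation of the indices is cut into $m$ consecutive batches, which are used in each of the $K$ epochs. Under \emph{reshuffling}, each epoch draws an independent permutation. From a data-independent initialization $\theta_0\in\R^d$, the algorithm runs
\begin{equation}\label{eq:alg}
\theta_t=\theta_{t-1}-\frac{\eta}{b}\sum_{i\in B_t}\nabla\ell(\theta_{t-1};\mathbf x_i)+\sqrt{2\eta\sigma^2}\,Z_t,\qquad t=1,\dots,T=Km,
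\end{equation}
with independent $Z_t\sim\N(0,\mathbb I_d)$, and it releases $\theta_T$.

We assume that $\ell(\cdot;\mathbf x)$ is $\lambda$-strongly convex and $\beta$-smooth with $\lambda\ge0$, that $\eta<2/(\lambda+\beta)$, and that $|\nabla\ell(\theta;\mathbf x)-\nabla\ell(\theta;\mathbf x')|\le S_g$ for all $\theta,\mathbf x,\mathbf x'$. Neighboring datasets $D,D'$ differ in the record at one index $i_0$. For either scheme, $\eps^*$ denotes the \emph{worst-case privacy loss} at order $\alpha$. It is the supremum of $R_\alpha(\theta_T\|\theta_T')$ over dimensions, admissible losses, initializations and neighboring datasets.

Our bounds use the quantities
\[
c=1-\eta\lambda\in(0,1],\qquad \mu^2=\frac{\eta S_g^2}{2\sigma^2b^2},\qquad
\Gamma=\frac{(\sum_{i=0}^{T-1}c^i)^2}{\sum_{i=0}^{T-1}c^{2i}},\qquad
\eps_1=\frac{\alpha\mu^2}{2},\qquad \egd=\frac{\eps_1\Gamma}{m^2}.
\]
Here $\eps_1$ is the cost of one step that uses record $i_0$. The \emph{effective horizon} $\Gamma\ge1$ equals $T$ if $\lambda=0$. If $\lambda>0$, then
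\begin{equation}\label{eq:gd}
\Gamma=\frac{1+c}{1-c}\cdot\frac{1-c^T}{1+c^T},\qquad\text{so}\qquad \egd\le\frac{\alpha S_g^2}{2\lambda\sigma^2n^2}.
\end{equation}
In that case, \cite[Theorem 4.2]{bsa} shows that $\egd$ is the exact worst-case loss of $T$ steps of full-batch noisy GD with the same $\eta$ and $\sigma$. We compare against the following bounds.

\begin{theorem}[Baselines: {\cite[Theorem 4.2]{ys}} and {\cite[Theorem 4.5]{bsa}}]
Let $\lambda>0$ and $\eps_j=\eps_1c^{2(j-1)}/\sum_{i=0}^{j-1}c^{2i}$. Under shuffle and partition, $\eps^*$ is at most each of
\begin{align*}
\eps_{\rm YS}&=\eps_{\lfloor m/2\rfloor}\frac{1-c^{2(K-1)\lceil m/2\rceil}}{1-c^{2\lceil m/2\rceil}}+\frac1{\alpha-1}\log\Big(\frac1m\sum_{j=1}^me^{(\alpha-1)\eps_j}\Big),\\
\eps_{\rm BSA}&=\eps_1\Big(1+c^{2m-2}\frac{1-c^2}{(1-c^m)^2}\cdot\frac{1-c^{m(K-1)}}{1+c^{m(K-1)}}\Big).
\end{align*}
\end{theorem}

Clearly $\eps_{\rm BSA}\ge\eps_1$. Jensen's inequality, or keeping only the term $j=1$, gives
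\begin{equation}\label{eq:floor}
\eps_{\rm YS}\ge\max\Big\{\frac{\eps_1}{m},\ \eps_1-\frac{\log m}{\alpha-1}\Big\}.
\end{equation}
Both baselines are thus far above $\egd$ when $m\gg\Gamma$. We close the gap in two steps.

\para{One reference run for all positions} We express every run, wherever it places $i_0$, as a single reference run driven by shifted noise. The reference run keeps $i_0$ in the first batch. Moving $i_0$ elsewhere changes two batches per epoch. The change to the first batch is cheap, because the noise of a whole epoch is available to absorb it.

\para{Averaging the shifts before squaring them} Conditioning on the permutation costs at least the mean of the squared shift. We prove that a secret permutation costs, to leading order, the square of the mean shift. We then arrange for the mean shift to be nearly the optimal shift of full-batch GD.

\section{Noise shifts for fixed-ordering noisy mini-batch gradient descent}\label{sec:fixed}

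Divide the parameters by $\sqrt{2\eta\sigma^2}$. Then \eqref{eq:alg} reads $X_t=\phi_t(X_{t-1})+Z_t$. Each $\phi_t$ is $c$-Lipschitz, and replacing one record in its batch changes it by at most $\mu$ at every point. Fix $X_0$, and let $\Phi_\phi(\xi)$ be the last iterate produced by the maps $\phi=(\phi_t)$ and the noise sequence $\xi\in(\R^d)^T$.

We write $|\cdot|$ for the norm on $\R^d$ and $\|\cdot\|$ for the Euclidean norm on sequences in $\R^T$. Inequalities between sequences are entrywise. A \emph{drift bounded by} $a\in\R_+^T$ is a sequence of measurable functions $u_t(\xi_{<t})\in\R^d$ with $|u_t|\le a_t$. We write $G(u)$ for the law of the sequence $\zeta_t=u_t(\zeta_{<t})+Z_t$.

\subsection{Absorbing a change of updates into the noise}

Let $w_t=c^{T-t}$. For $a,s\in\R_+^T$, say that $a$ \emph{covers} $s$ if
\[
\textstyle\sum_{i\ge t}w_ia_i\ge\sum_{i\ge t}w_is_i\qquad\text{for all }t.
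\]
Covering is transitive and is preserved under sums. Since $w$ is nondecreasing, moving mass of $s$ to later steps produces a sequence that covers $s$. The next lemma is a pathwise form of the shift arguments in~\cite{fmtt,bsa}.

\begin{lemma}\label{lem:shift}
Let $\phi_t,\psi_t$ be $c$-Lipschitz with $\sup_x|\phi_t(x)-\psi_t(x)|\le s_t$, and let $a$ cover $s$. There is a drift $u$ bounded by $a$ such that $\Phi_\phi(\xi)=\Phi_\psi(\xi+u(\xi))$ for every $\xi$. Moreover, $Z+u(Z)$ has law $G(u')$ for a drift $u'$ bounded by $a$, and $R_p(\Phi_\phi(Z)\|\Phi_\psi(Z))\le p\|a\|^2/2$ for all $p>1$.
\end{lemma}
\sketch At step $t$, move the second run toward the first by at most $a_t$. Covering forces the final gap to vanish. See Appendix~\ref{app:fixed}.

\subsection{Transporting shifts to the full-batch profile}

Define
\[
g=\frac{\sum_tw_t}{\|w\|^2}\,w,\qquad \gamma=\frac{\mu}{m}\,g.
\]
The sequence $g$ is nondecreasing, $g_T=\frac{1+c}{1+c^T}\le2$, and $\sum_tg_t=\|g\|^2=\Gamma$. Hence $\egd=\alpha\|\gamma\|^2/2$, and $\gamma$ is the optimal full-batch shift of~\cite{bsa}.

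\begin{lemma}\label{lem:transport}
There is a matrix $\A$ with nonnegative entries such that $\A\one=g$ and, for every $s\in\R_+^T$, the sequence $\A s$ covers $s$ and satisfies $\|\A s\|^2\le(\max_ts_t)\,\langle g,s\rangle$.
\end{lemma}
\sketch Use the monotone coupling between the distributions proportional to $w_t$ and to $w_t^2$. See Appendix~\ref{app:fixed}.

\section{Privacy dynamics under a secret permutation}\label{sec:shuffle}

In each epoch, swap $i_0$ with the index in the first position, and call the result the \emph{reference order}. Swapping with the first position is a device of Erlingsson et al.~\cite{efmrtt}. Let $J$ list the original positions of $i_0$ in the $K$ epochs. Let $\I=\I(J)$ be the set of \emph{visits}, meaning the steps whose batch contains $i_0$. Under both schemes, $J$ is independent of the reference order, each epoch contains one visit, and $\Pr(t\in\I)=1/m$ for all $t$.

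\begin{lemma}[Reduction to a reference run]\label{lem:reduce}
For each value $j$ of $J$, let $a^j$ cover $\mu\one_{\I(j)}$. Condition on $X_0$ and on the reference order. There are drifts $h^j$ bounded by $a^j$ and $k^j$ bounded by $a^j+\gamma$ such that the output laws on $D$ and $D'$ are the images of $\E_JG(h^J+k^J)$ and $\E_JG(k^J)$ under the same map.
\end{lemma}
\sketch Apply Lemma~\ref{lem:shift} to change the dataset, and again to change the order. See Appendix~\ref{app:reduce}.

\medskip
The drift $h^J$ carries the private record, and $k^J$ carries information about its position. The next lemma is our main tool. It replaces the averaging step of \cite[Lemma 4.1]{ys}.

\begin{lemma}[Mixtures of adaptive Gaussian shifts]\label{lem:mix}
Let $\alpha\ge2$, let $J$ take finitely many values, and let $h^j,k^j$ be drifts bounded by $a^j,r^j$ respectively. Put
\[
\Delta_t=\max_{i,j}\|(a^j+r^j+r^i)_{\le t}\|,\qquad \chi_t=(e^{2\alpha\Delta_t^2}-1)^{1/2}.
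\]
Then for every $t_0\in\{0,\dots,T\}$,
\[
R_\alpha\big(\E_JG(h^J+k^J)\,\big\|\,\E_JG(k^J)\big)\le\frac\alpha2\Big[\max_j\|a^j_{\le t_0}\|^2+\sum_{t>t_0}\big((1+\chi_t)\E a^J_t+(3\chi_t+\chi_t^2)\E r^J_t\big)^2\Big].
\]
\end{lemma}
\sketch The likelihood ratio of the two mixtures is a martingale, and its increments are averages over $J$. The square of its $L^\alpha$ norm grows by at most $\alpha-1$ times the squared $L^\alpha$ norms of these increments. See Appendix~\ref{app:mix}.

\subsection{The optimal rate and leading constant}

Below, $C$ denotes a universal constant whose value may change between occurrences.

\begin{theorem}[Shuffling matches full-batch GD]\label{thm:main}
Under shuffle and partition, and under reshuffling, for all $\alpha\ge2$, $m\ge2$ and $K\ge1$,
\begin{equation}\label{eq:main}
\egd\ \le\ \eps^*\ \le\ \Big(1+Ce^{C(\eps_1+\egd)}\min\{\Gamma^{-1/4},\eps_1^{1/6}\}\Big)\,\egd .
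\end{equation}
We also have the explicit bounds
\begin{equation}\label{eq:explicit}
\eps^*\le\egd+3\eps_1,\qquad \eps^*\le(1+7\chi+2\chi^2)^2\,\egd\quad\text{with }\chi=\big(e^{100\eps_1(2+\Gamma/m)}-1\big)^{1/2}.
\end{equation}
\end{theorem}
\sketch Spread each visit over a later block of steps, which makes $\|a^j\|$ small. Then apply $\A$, which gives $\E a^J\le\gamma$ outside the last block, and use Lemma~\ref{lem:mix}. A quadratic loss gives the lower bound. See Appendices~\ref{app:main} and~\ref{app:lower}.

\begin{corollary}\label{cor:main}
For $\alpha\ge2$ we have $\eps^*\le Ce^{C\eps_1}\egd$. Moreover, $\eps^*/\egd\to1$ along every sequence of parameters for which $\eps_1$ is bounded and $\min\{\eps_1,1/\Gamma\}\to0$.
\end{corollary}
\begin{proof}
For the first claim, use \eqref{eq:main} if $\egd\le\eps_1$, and use $\eps^*\le\egd+3\eps_1$ otherwise. For the second, fix $M$. On the terms with $\egd\le M$, the ratio tends to $1$ by \eqref{eq:main}. On the other terms it is at most $1+3\eps_1/M$. Let $M\to\infty$.
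\end{proof}

For example, the ratio tends to $1$ as $\eta\to0$ with $\alpha,S_g,\sigma$ fixed, uniformly in $n$, $b$ and $K$. It also tends to $1$ at any fixed $\mu$ and $\alpha$ as $\Gamma\to\infty$.

\para{Comparison with prior hidden-state bounds} Fix $\lambda>0$ and all other parameters except $n$ and $K$. By \eqref{eq:gd} and Corollary~\ref{cor:main}, $\eps^*=\Theta(1/n^2)$ uniformly in $K$. In contrast, $\eps_{\rm YS}=\Omega(1/n)$ and $\eps_{\rm BSA}=\Omega(1)$. The next result, proved in Appendix~\ref{app:lower}, shows that even exact fixed-order bounds, averaged as in~\cite{ys}, could not reach our rate.

\begin{proposition}\label{prop:public}
If $\beta>\lambda$ and the permutations are released together with $\theta_T$, the worst-case loss is at least $\eps_1/(6m)$.
\end{proposition}

\subsection{Privacy dynamics at all orders and noise levels}

The factor $e^{C\eps_1}$ is uninformative when one step is expensive. To cover this case, define for $z>0$
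\[
F(z)=\frac{\alpha z^2\Gamma}{m^2}+\begin{cases}\alpha(e^{z^2}-1)/m^2&\text{if }\alpha z^2\le\log m,\\ \alpha z^2&\text{if }\alpha z^2>\log m.\end{cases}
\]

\begin{theorem}[Characterization up to the noise scale]\label{thm:all}
Under either scheme, for all $\alpha\ge2$, $m\ge2$, $K\ge1$ and $\mu>0$, we have $\eps^*\le F(C\mu)$. If $\beta>\lambda$, then also $\eps^*\ge F(\mu/10)$.
\end{theorem}
\sketch All changes outside the last half-epoch cost $O(\egd)$. We group the remaining positions of $i_0$ dyadically by their distance to the end, and absorb different groups in disjoint windows. Each window acts as one subsampled Gaussian mechanism. The lower bound uses an oscillating loss in high dimension. See Appendices~\ref{app:all} and~\ref{app:lower}.

\medskip
The first term of $F$ is the full-batch cost. The second is a one-step cost, which is paid only once, however long the training runs.

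\para{Comparison with prior shuffling and sub-sampling bounds} By \eqref{eq:floor}, $\eps_{\rm YS}\ge\eps_1/2$ as soon as $\alpha(\alpha-1)\mu^2\ge4\log m$. Theorem~\ref{thm:all} shows that the one-step cost is in fact amplified until $\alpha\mu^2$ is of order $\log m$, and no further. This matters for the standard conversion to $(\eps,\delta)$-DP, which adds $\log(1/\delta)/(\alpha-1)$~\cite{mironov}. Fix $\mu$ and $c<1$, and let $\delta=m^{-2}$ with $m\to\infty$. Converting $\eps_{\rm YS}$ gives at least $\mu\sqrt{2\log m}$ at every order. Converting our bound at $\alpha=\log m/(C\mu)^2$ gives a bounded $\eps$.

For independently sampled batches, Altschuler and Talwar~\cite{at} obtain the $1/n^2$ rate up to a logarithmic factor. Their proof composes subsampled steps, which is not possible for a reused permutation.

\section{Example: regularized logistic regression}

Consider multi-class logistic regression with a bias term, features of norm at most $1$, regularizer $\frac12|\theta|^2$, and no gradient clipping. By \cite[Proposition 5.1]{ys}, the unregularized loss is convex, $2$-Lipschitz and $1$-smooth. So we may take $\lambda=1$, $\beta=2$ and $S_g=4$.

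Let $\eta=0.02$, $\sigma^2=4$, $\alpha=10$, $b=100$ and $n=10^6$. Then $\eps_1=2\cdot10^{-5}$ and $\Gamma\le99$, and \eqref{eq:explicit} gives
\[
\eps^*\le2.11\,\egd\le4.2\cdot10^{-11}\qquad\text{for every }K.
\]
The baselines satisfy $\eps_{\rm YS}\ge2\cdot10^{-9}$ and $\eps_{\rm BSA}\ge2\cdot10^{-5}$. Our bound is thus at least $47$ times smaller than both, and this factor grows linearly with $n$.

\section{Conclusions and Discussion}

When the iterates and the permutation are both hidden, shuffled noisy mini-batch gradient descent pays the privacy cost of full-batch training plus a one-step cost. Reshuffling in every epoch improves neither the leading constant in Corollary~\ref{cor:main} nor the characterization in Theorem~\ref{thm:all}.

\para{Future Work and Other Related Work} Our constants are large and not optimized. For small $m$ the earlier bounds can be numerically smaller, and one should use the minimum. Orders $1<\alpha<2$ are covered only through monotonicity in $\alpha$. We do not determine the exact trade-off curve, or the one-step cost in fixed dimension.

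When all iterates are released, shuffling can be much less private than Poisson sampling~\cite{chua}. Random allocation, which places records independently, is close to Poisson sampling~\cite{fs}. Under shuffling, moving one record displaces another, and the drifts $k^J$ account for this.

\appendix

\section{Preliminaries}

The R\'enyi divergence is $R_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$. It satisfies data processing, is nondecreasing in $\alpha$, and is jointly lower semicontinuous under weak convergence on Polish spaces~\cite{veh}. For convex $f$, the quantity $\E_Qf(dP/dQ)$ is jointly convex in $(P,Q)$. Hence, for upper bounds, we may condition on $X_0$ and on the reference order.

The Cauchy--Schwarz inequality gives $R_\alpha(P\|Q)\le\frac{\alpha-1/2}{\alpha-1}R_{2\alpha}(P\|H)+R_{2\alpha-1}(H\|Q)$~\cite{mironov}. So for $\alpha\ge2$,
\begin{equation}\label{eq:tri}
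R_\alpha(P\|Q)\le\tfrac32\big(R_{2\alpha}(P\|H)+R_{2\alpha}(H\|Q)\big).
\end{equation}
We also use the standard fact that a gradient step is $\max\{|1-\eta\lambda|,|1-\eta\beta|\}$-Lipschitz. This constant equals $c$ for our step-sizes.

Let $W$ be a Brownian motion in $\R^d$. For a bounded progressively measurable $u$, write $\mathcal E(u)_t=\exp(\int_0^t\langle u,dW\rangle-\frac12\int_0^t|u|^2d\tau)$. Part (a) below is a classical type of estimate~\cite{zakai,rio}.

\begin{lemma}\label{lem:mart}
Let $p\ge2$.

(a) Suppose that $dM=\langle\Xi,dW\rangle$, that $M_0$ is constant, and that each moment of $|\Xi_\tau|$ is bounded on $[0,T]$. Then for $t_0\le t$,
\[
\|M_t\|_{L^p}^2\le\|M_{t_0}\|_{L^p}^2+(p-1)\int_{t_0}^t\|\Xi_\tau\|_{L^p}^2\,d\tau.
\]

(b) Let $M=\mathcal E(u)$ with $|u_\tau|\le\kappa_\tau$ for a bounded deterministic $\kappa$, and let $\nu_t^2=\int_0^t\kappa^2d\tau$. Then $\E M_t^q\le e^{q(q-1)\nu_t^2/2}$ for $q\ge1$, and $\|M_t-1\|_{L^p}^2\le e^{(p-1)\nu_t^2}-1$.
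\end{lemma}
\begin{proof}
(a) Let $f(\tau)=\E|M_\tau|^p$. By It\^o's formula and H\"older's inequality, for almost every $\tau$,
\[
f'=\tfrac{p(p-1)}2\,\E\big[|M|^{p-2}|\Xi|^2\big]\le\tfrac{p(p-1)}2f^{1-2/p}\|\Xi\|_{L^p}^2.
\]
So for $\delta>0$ the derivative of $(f+\delta)^{2/p}$ is at most $(p-1)\|\Xi\|_{L^p}^2$. Integrate and let $\delta\to0$.

(b) The first claim follows from $M_t^q=\mathcal E(qu)_t\exp(\frac{q(q-1)}2\int_0^t|u|^2d\tau)$. Now apply (a) to $M-1$, with $\Xi=Mu$. The resulting bound is $\int_0^t(p-1)\kappa_\tau^2e^{(p-1)\nu_\tau^2}d\tau=e^{(p-1)\nu_t^2}-1$.
\end{proof}

We identify a drift $u$ with the process that equals $u_t(W_1-W_0,\dots,W_{t-1}-W_{t-2})$ on $(t-1,t]$. By Girsanov's theorem, the unit increments of $W$ have law $G(u)$ under the measure with density $\mathcal E(u)_T$. By data processing, it suffices to bound divergences between these path measures and their mixtures.

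\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $X_t=\phi_t(X_{t-1})+\xi_t$ and $Y_t=\psi_t(Y_{t-1})+\xi_t+u_t$, with $Y_0=X_0$. Here $u_t$ is the projection of $\phi_t(X_{t-1})-\psi_t(Y_{t-1})$ onto the centered ball of radius $a_t$, so it depends only on $\xi_{<t}$. We have
\[
|X_t-Y_t|\le\big(c|X_{t-1}-Y_{t-1}|+s_t-a_t\big)_+.
\]
Multiplying by $w_t$ and iterating gives
\[
|X_T-Y_T|\le\max_t\Big(\sum_{i\ge t}w_i(s_i-a_i)\Big)_+=0.
\]
The map $\Theta(\xi)=\xi+u(\xi)$ can be inverted one step at a time, and $(\Theta^{-1}\zeta)_{<t}$ depends only on $\zeta_{<t}$. Hence $u'=u\circ\Theta^{-1}$ is a drift bounded by $a$, and $\Theta(Z)\sim G(u')$. The divergence bound follows from data processing and Lemma~\ref{lem:mart}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Consider the distributions $w_t/\sum_iw_i$ and $w_t^2/\|w\|^2$ on $\{1,\dots,T\}$. The ratio of the second to the first is nondecreasing, so the second stochastically dominates the first. The quantile coupling gives a Markov kernel $\Pi(t,i)$, supported on $i\ge t$, that maps the first to the second. Define
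\[
(\A s)_i=\frac1{w_i}\sum_tw_ts_t\Pi(t,i).
\]
Then $\A\one=g$. The kernel preserves the total weighted mass $\sum_tw_ts_t$ and only moves it later. So $\A s$ covers $s$, and $\langle g,\A s\rangle=\langle g,s\rangle$. Finally, $0\le\A s\le(\max_ts_t)\,g$, which gives the norm bound.
\end{proof}

\section{Proofs for Section~\ref{sec:shuffle}}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

The swap is a bijection from permutations to pairs consisting of a permutation that starts with $i_0$ and a position in $\{1,\dots,n\}$. This proves the stated independence and uniformity of $J$.

Let $\psi$ be the update maps for the reference order on $D'$. Let $\phi^j$ and $\phi'^j$ be the maps for the actual order, given $J=j$, on $D$ and $D'$. Let $\I_0$ be the set of first steps of the epochs.

The maps $\phi^j$ and $\phi'^j$ differ by at most $\mu\one_{\I(j)}$. In each epoch, the swap either leaves all batches unchanged, or replaces one record in the first batch and one in the visited batch. So $\phi'^j$ and $\psi$ differ by at most $\mu\one_{\I(j)}+\mu\one_{\I_0}$. Spreading each first step over its epoch shows that $(\mu/m)\one$ covers $\mu\one_{\I_0}$. By Lemma~\ref{lem:transport}, $\gamma$ covers $(\mu/m)\one$.

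Lemma~\ref{lem:shift} therefore gives maps $\Theta_1=\mathrm{id}+u^{(1)}$ and $\Theta_2=\mathrm{id}+u^{(2)}$, with drifts bounded by $a^j$ and $a^j+\gamma$, such that
\[
\Phi_{\phi^j}=\Phi_{\phi'^j}\circ\Theta_1,\qquad \Phi_{\phi'^j}=\Phi_\psi\circ\Theta_2.
\]
Put $k^j=u^{(2)}\circ\Theta_2^{-1}$ and $h^j=u^{(1)}\circ\Theta_1^{-1}\circ\Theta_2^{-1}$. These are drifts with the required bounds.

On $D'$ the output is $\Phi_\psi(\zeta)$ with $\zeta=\Theta_2Z$, and this $\zeta$ satisfies $\zeta=Z+k^j(\zeta)$. On $D$ the output is $\Phi_\psi(\zeta)$ with $\zeta=\Theta_2\Theta_1Z$, and this $\zeta$ satisfies $\zeta=Z+h^j(\zeta)+k^j(\zeta)$. Since $\Phi_\psi$ does not depend on $j$, averaging over $J$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Define the processes
\[
U^j=\mathcal E(h^j+k^j),\quad V^j=\mathcal E(k^j),\quad V=\E_JV^J,\quad y^j=\frac{U^j}{V},\quad z^j=\frac{V^j}{V},\quad \rho=\E_Jy^J.
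\]
Let $Q$ be the measure with density $V_T$. All $L^p$ norms in this proof are under $Q$. The divergence to be bounded is at most $\frac{\alpha}{2(\alpha-1)}\log\|\rho_T\|_{L^\alpha}^2$.

\emph{The martingale.} We have $V=\mathcal E(v)$ and $\E_JU^J=\mathcal E(u)$, where
\[
v=\E_J[z^Jk^J],\qquad u=\E_J[y^J(h^J+k^J)]/\rho.
\]
Both are convex combinations of bounded drifts. Under $Q$, the process $\widetilde W=W-\int v\,d\tau$ is a Brownian motion, and $\rho$ is the stochastic exponential of $u-v$ with respect to $\widetilde W$. Thus $\rho$ has bounded moments of all orders, and $d\rho=\langle\Xi,d\widetilde W\rangle$ with
\begin{equation}\label{eq:xi}
\Xi=\rho(u-v)=\E_J\big[y^Jh^J+(y^J-\rho z^J)k^J\big].
\end{equation}

\emph{The weights.} Under the measure with density $V^i_T$, the ratios $U^j/V^i$ and $V^j/V^i$ are stochastic exponentials with integrands bounded by $a^j+r^j+r^i$. Apply Lemma~\ref{lem:mart}(b) with $p=2\alpha$, and then joint convexity with $f(x)=|x-1|^{2\alpha}$. For $\tau\le t$ this gives
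\[
\|y^j_\tau-1\|_{L^{2\alpha}}\le\chi_t,\qquad \|z^j_\tau-1\|_{L^{2\alpha}}\le\chi_t.
\]
By Minkowski's inequality, $\|\rho_\tau-1\|_{L^{2\alpha}}\le\chi_t$ as well. Now write
\[
y^j-\rho z^j=(y^j-1)-(\rho-1)-(z^j-1)-(\rho-1)(z^j-1).
\]
Cauchy--Schwarz on the last term gives $\|y^j_\tau-\rho_\tau z^j_\tau\|_{L^\alpha}\le3\chi_t+\chi_t^2$. So, by \eqref{eq:xi},
\[
\|\Xi_\tau\|_{L^\alpha}\le(1+\chi_t)\E a_t^J+(3\chi_t+\chi_t^2)\E r_t^J\qquad\text{for }\tau\in(t-1,t].
\]

\emph{Conclusion.} Joint convexity over the pairs $(U^j,V^j)$ and Lemma~\ref{lem:mart}(b) give
\[
\|\rho_{t_0}\|_{L^\alpha}^2\le\exp\big((\alpha-1)\max_j\|a^j_{\le t_0}\|^2\big).
\]
Apply Lemma~\ref{lem:mart}(a) on $[t_0,T]$, and use $\log(x+x')\le\log x+x'$ for $x\ge1$ and $x'\ge0$. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{app:main}

We combine Lemmas~\ref{lem:reduce} and~\ref{lem:mix}, with $r^j=a^j+\gamma$. Then
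\begin{equation}\label{eq:delta}
\Delta_t\le3\max_j\|a^j_{\le t}\|+2\|\gamma\|.
\end{equation}
Write $\Lambda(x)=(1+7x+2x^2)^2$. If both $\E a_t^J$ and $\gamma_t$ are at most a number $q$, the $t$-th summand in Lemma~\ref{lem:mix} is at most $\Lambda(\chi_t)q^2$.

\para{Shifts without spreading} Take $a^j=\A(\mu\one_{\I(j)})$ and $t_0=0$. Then $\E a^J=\gamma$. At a visit before the last epoch, $g$ is at most its average over the next epoch. At the last visit it is at most $2$. So $\langle g,\one_{\I(j)}\rangle\le2+\Gamma/m$, and Lemma~\ref{lem:transport} gives $\|a^j\|^2\le\mu^2(2+\Gamma/m)$. The same bound holds for $\|\gamma\|^2$. By \eqref{eq:delta},
\[
2\alpha\Delta_T^2\le100\eps_1(2+\Gamma/m).
\]
This proves the second bound in \eqref{eq:explicit}.

Suppose that $\eps_1^{1/6}\le\Gamma^{-1/4}$. Then $\eps_1\le1$ and $\eps_1(2+\Gamma/m)\le3\eps_1\Gamma\le3\eps_1^{1/3}$. So $\chi\le C\eps_1^{1/6}$, and \eqref{eq:main} follows in this case. It remains to prove \eqref{eq:main} with $\Gamma^{-1/4}$ in place of the minimum, and the first bound in \eqref{eq:explicit}.

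\para{Shifts with spreading} Let $1\le L\le m$ be an integer. Cut the steps into blocks of length $L$, counting backward from $T$; the earliest block may be shorter. Let $\mathcal L$ be the last block. For each visit outside $\mathcal L$, put mass $\mu/L$ on every step of the following block, and let $s^j$ be the sum of these sequences. Then
\[
a^j=\A s^j+\mu\one_{\I(j)\cap\mathcal L}
\]
covers $\mu\one_{\I(j)}$. The second term has at most one nonzero entry, because $\mathcal L$ lies in the last epoch.

A block contains at most $L/m$ visits in expectation, so $\E s^J\le(\mu/m)\one$. Therefore $\E a^J_t\le\gamma_t$ outside $\mathcal L$, and $\E a_t^J\le3\mu/m$ on $\mathcal L$. Since $\mu^2/m^2=\|\gamma\|^2/\Gamma$, the summands with $t\in\mathcal L$ add up to at most
\begin{equation}\label{eq:last}
9\Lambda(\chi_T)\,\frac L\Gamma\,\|\gamma\|^2.
\end{equation}

For $L=m$ the blocks are the epochs. Then $s^j\le(\mu/m)\one$, so $\A s^j\le\gamma$ for every $j$. Thus
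\[
\|a^j\|^2\le\|\gamma\|^2+4\mu^2/m+\mu^2\le\|\gamma\|^2+3\mu^2.
\]
Taking $t_0=T$ proves the first bound in \eqref{eq:explicit}.

\emph{Case 1: $m<\Gamma^{3/4}$.} Take $L=m$ and $t_0=T-m$. Then $\|a^j_{\le t_0}\|\le\|\gamma\|$ and $\Delta_T\le5\|\gamma\|+3\mu$. So $\Lambda(\chi_T)\le Ce^{C(\eps_1+\egd)}$. By \eqref{eq:last},
\[
\eps^*/\egd\le1+9\Lambda(\chi_T)\,m/\Gamma\le1+Ce^{C(\eps_1+\egd)}\Gamma^{-1/4}.
\]

\emph{Case 2: $m\ge\Gamma^{3/4}$.} Take $L=\lceil\Gamma^{3/4}\rceil\le m$ and $t_0=0$. A block meets at most two epochs, so $\max_ts^j_t\le2\mu/L$.

Number the epochs $1,\dots,K$. A visit in epoch $i$ is moved to steps no later than epoch $i+2$. If $i\le K-3$, then $g$ on those steps is at most its average over epoch $i+3$. For the other visits, of which there are at most three, use $g\le2$. Hence $\langle g,s^j\rangle\le\mu(6+\Gamma/m)\le7\mu\Gamma^{1/4}$. It follows that
\[
\|\A s^j\|^2\le14\mu^2\Gamma^{-1/2},\qquad \|\gamma\|^2\le\mu^2\Gamma^{-1/2}.
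\]
By \eqref{eq:delta}, $\Delta_{T-L}\le14\mu\Gamma^{-1/4}$ and $\Delta_T\le17\mu$. Using $e^x-1\le xe^x$, we get $\chi_{T-L}\le Ce^{C\eps_1}\Gamma^{-1/4}$ and $\chi_T\le e^{C\eps_1}$. Together with \eqref{eq:last},
\[
\eps^*/\egd\le\Lambda(\chi_{T-L})+9\Lambda(\chi_T)\,L/\Gamma\le1+Ce^{C\eps_1}\Gamma^{-1/4}.
\]
This completes the proof. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:all}}\label{app:all}

We first need a version of the sampled Gaussian bound of~\cite{mtz} for adaptive shifts of any size.

\begin{lemma}\label{lem:sgm}
Let $M$ be as in Lemma~\ref{lem:mart}(b), and put $\nu=\nu_T$. Let $0<\pi\le\frac12$, and let $p\ge2$ be an integer with $4\pi p\nu^2e^{3p\nu^2}\le1$. For $\rho=1-\pi+\pi M$, both $\E\rho_T^p$ and $\E\rho_T^{1-p}$ are at most $\exp\big(2p(p-1)\pi^2(e^{\nu^2}-1)\big)$.
\end{lemma}
\begin{proof}
\emph{Negative power.} We have $\rho\ge\frac12$. Also $\rho^{1-p}$ decreases in $M$ and $M^2$ increases in $M$, so their covariance is nonpositive. It\^o's formula gives
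\[
\frac{d}{d\tau}\E\rho_\tau^{1-p}\le2p(p-1)\pi^2\kappa_\tau^2\,\E[\rho_\tau^{1-p}M_\tau^2]\le2p(p-1)\pi^2\kappa_\tau^2e^{\nu_\tau^2}\,\E\rho_\tau^{1-p}.
\]
Integrating proves the claim.

\emph{Positive power.} For $0\le N\le i$, let
\[
\omega_i(N)=\binom iN\pi^N(1-\pi)^{i-N}e^{\nu^2N(N-1)/2},\qquad \Psi_i=\sum_N\omega_i(N).
\]
The binomial theorem and Lemma~\ref{lem:mart}(b) give $\E\rho_T^p\le\Psi_p$. Let $\E_i$ denote expectation for $N\sim\omega_i/\Psi_i$. Adding one Bernoulli trial shows that
\[
\Psi_{i+1}/\Psi_i=1+\pi\,\E_i[e^{\nu^2N}-1].
\]
Since $(N+1)\omega_i(N+1)\le2i\pi e^{\nu^2N}\omega_i(N)$, every $f\ge0$ satisfies
\begin{equation}\label{eq:stein}
\E_i[Nf(N-1)]\le2i\pi\,\E_i[e^{\nu^2N}f(N)].
\end{equation}
Let $i\le p$. Taking $f=1$ gives $\E_iN\le2p\pi e^{p\nu^2}$. Therefore
\[
\E_ie^{2\nu^2N}\le1+2\nu^2e^{2p\nu^2}\,\E_iN\le2.
\]
Summing a geometric series, and then using \eqref{eq:stein} with $f(N)=e^{\nu^2N}$, we obtain
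\[
\E_i[e^{\nu^2N}-1]\le(e^{\nu^2}-1)\,\E_i[Ne^{\nu^2(N-1)}]\le4i\pi(e^{\nu^2}-1).
\]
Hence $\log\Psi_p\le\sum_{i=0}^{p-1}4i\pi^2(e^{\nu^2}-1)$, as claimed.
\end{proof}

The function $F(z)/z^2$ is nondecreasing. Indeed, $(e^{z^2}-1)/z^2$ is increasing, and it is at most $e^{z^2}\le m^2$ on the first branch. Thus
\begin{equation}\label{eq:scale}
F(qz)\ge q^2F(z)\qquad\text{for }q\ge1.
\end{equation}
If $400\alpha\mu^2>\log m$, then \eqref{eq:explicit} gives $\eps^*\le\egd+3\eps_1\le F(20\mu)$. From now on assume $400\alpha\mu^2\le\log m$, and put $p=\lceil4\alpha\rceil\le5\alpha$.

\para{Hybrid runs} Use the conditioning and notation of Appendix~\ref{app:reduce}. Let $P,P'$ be the output laws on $D,D'$, and let $Q_0$ be the law of $\Phi_\psi(Z)$.

The \emph{age} of step $t$ is $T-t+1$. The age $\iota$ of the last visit is uniform on $\{1,\dots,m\}$. Call $J$ \emph{late} if $\iota\le m/2$. Let $H$ be the output law of the run that uses $\psi_t$ at every step, except that for late $J$ it uses $\phi_t^J$ at the last visit. Define $H'$ in the same way with $\phi'^J_t$. Two rounds of \eqref{eq:tri} give
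\begin{equation}\label{eq:chain}
R_\alpha(P\|P')\le\tfrac94\big[R_p(P\|H)+R_p(H\|Q_0)+R_p(Q_0\|H')+R_p(H'\|P')\big].
\end{equation}

\para{The outer terms} Given $J$, the maps of an actual run and of its hybrid differ by at most $\mu$, and only at three kinds of steps:
\begin{itemize}
\item First steps of epochs. These differences are covered by $(\mu/m)\one$.
\item Visits before the last epoch. Spreading each over the next epoch shows that $(\mu/m)\one$ covers them.
\item The last visit, if $J$ is not late. Spreading it over the last $\iota>m/2$ steps shows that $(2\mu/m)\one$ covers it.
\end{itemize}
So $4\gamma$ covers all the differences. By Lemma~\ref{lem:shift} and joint convexity, $R_p(P\|H)$ and $R_p(H'\|P')$ are each at most $8p\mu^2\Gamma/m^2$.

\para{The inner terms} We bound both $R_p(H\|Q_0)$ and $R_p(Q_0\|H)$. The argument for $H'$ is identical.

Split the late values of $J$ into groups. Group $0$ has $\iota<8$, and group $l\ge1$ has $2^{l+2}\le\iota<2^{l+3}$. We consider only nonempty groups. The probability $\pi_l$ of group $l$ is at most $2^{l+3}/m$, and $\sum_l\pi_l\le\frac12$. Let $\mathcal W_l$ be the window of steps with ages in $[2^l,2^{l+1})$. These windows are disjoint.

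For group $0$, the single changed map is covered by mass $\mu$ on $\mathcal W_0=\{T\}$. For group $l\ge1$, it is covered by mass $\mu2^{-l}c^{2^{l+1}}$ on each step of $\mathcal W_l$, because each of these steps comes at least $2^{l+1}$ steps after the visit. The squared norms of these sequences are $\nu_0^2=\mu^2$ and $\nu_l^2=\mu^22^{-l}c^{2^{l+2}}$. In all cases,
\begin{equation}\label{eq:nu}
\nu_l^2\le\mu^22^{-l},\qquad 4^l\nu_l^2\le\mu^2\sum_{t\in\mathcal W_l}w_t.
\end{equation}
By Lemma~\ref{lem:shift}, $H$ is the image under $\Phi_\psi$ of a mixture $\E_JG(u^J)$. Here $u^J$ is bounded by the sequence of its group, and $u^J=0$ if $J$ is not late. The density process of this mixture is
\[
U=1-\sum_l\pi_l+\sum_l\pi_lM^l,\qquad M^l=\E_J[\mathcal E(u^J)\mid\text{group }l].
\]
Each $M^l$ is a stochastic exponential. Its integrand is a convex combination of the drifts in group $l$, so it obeys the same bound. In particular, $M^l$ equals $1$ before $\mathcal W_l$ and is constant afterward.

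We now view each window as a subsampled mechanism whose rate is a posterior probability, as in~\cite{efmrtt,fs}. Across $\mathcal W_l$, the process $U$ is multiplied by $1-\pi+\pi M^l_T$, where $\pi$ is $\pi_l$ divided by the value of $U$ at the start of the window. That value is at least $\frac12+\pi_l$. So $\pi\le\min\{\frac12,2^{l+4}/m\}$, and by \eqref{eq:nu},
\[
4\pi p\nu_l^2e^{3p\nu_l^2}\le\frac{64p\mu^2e^{3p\mu^2}}m\le\frac{e^{67p\mu^2}}m\le1.
\]
Apply Lemma~\ref{lem:sgm} to each window, conditionally on the past. This gives
\[
\max\{R_p(H\|Q_0),R_p(Q_0\|H)\}\le\frac{512p}{m^2}\sum_l4^l(e^{\nu_l^2}-1).
\]
To bound the sum, use $e^x-1\le xe^x$ and \eqref{eq:nu}. The terms with $2^l\ge\mu^2$ add up to at most $e\mu^2\sum_tw_t\le e\mu^2\Gamma$. The other terms add up to at most
\[
\mu^2e^{\mu^2}\sum_{l:\,2^l<\mu^2}2^l\le2\mu^4e^{\mu^2}\le2(e^{2\mu^2}-1),
\]
where we used $x^2\le2\sinh x$ for $x\ge0$.

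Substituting into \eqref{eq:chain},
\[
\eps^*\le\frac{C\alpha}{m^2}\big(\mu^2\Gamma+e^{2\mu^2}-1\big)\le C\,F(\sqrt2\mu).
\]
By \eqref{eq:scale}, the constant can be moved inside $F$. \qed

\subsection{Proofs of the lower bounds}\label{app:lower}

\para{A bound for Gaussian mixtures} Let $S$ be a real random variable with finitely many values and mean $\bar S$. Let $P=\E_S\N(S,1)$ and $Q=\N(0,1)$. We claim that
\begin{equation}\label{eq:mean}
R_\alpha(P\|Q)\ge\alpha\bar S^2/2.
\end{equation}
H\"older's inequality gives
\[
\log\E_Pe^{(\alpha-1)\bar Sx}\le\tfrac{\alpha-1}{\alpha}\big(R_\alpha(P\|Q)+\log\E_Qe^{\alpha\bar Sx}\big).
\]
By Jensen's inequality over $S$, the left side is at least $(\alpha^2-1)\bar S^2/2$. Also $\log\E_Qe^{\alpha\bar Sx}=\alpha^2\bar S^2/2$. Rearranging proves \eqref{eq:mean}.

\para{Lower bound in Theorem~\ref{thm:main}} Take $d=1$, $\theta_0=0$, and $\ell(\theta;x)=\frac\lambda2\theta^2-x\theta$ with $x\in\{0,S_g\}$. Let all records be $0$, except that record $i_0$ of $D$ is $S_g$. Then $X_T/\|w\|$ has law $Q$ on $D'$. On $D$ it has law $P$ with $S=\mu\sum_{t\in\I}w_t/\|w\|$. Since $\bar S^2=\mu^2\Gamma/m^2$, inequality \eqref{eq:mean} gives $\eps^*\ge\egd$. \qed

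\para{A loss that exposes the last step} Let $\beta>\lambda$. Choose $\lambda'\in(\lambda,\beta)$ with $c'=1-\eta\lambda'>0$, and put $\varsigma=\sqrt{2\eta\sigma^2}$. For $x\in\{0,1\}$, define
\[
\ell(\theta;x)=\frac{\lambda'}2|\theta|^2-x\,\frac{S_g\varsigma}{c'\sqrt d}\sum_{i=1}^d\sin(c'\theta^{(i)}/\varsigma).
\]
The gradient sensitivity is at most $S_g$. The Hessian is within $O(d^{-1/2})$ of $\lambda'\mathbb I_d$ in operator norm. So the loss is admissible for large $d$.

Let $\theta_0=0$, and let all records be $0$, except that record $i_0$ of $D$ is $1$. Given $J$, the coordinates $X_t^{(i)}$ of the normalized iterates are independent copies of
\[
Y_t(\delta)=c'Y_{t-1}(\delta)+\delta\,\one_{t\in\I}\cos(c'Y_{t-1}(\delta))+Z_t^{(1)},\qquad Y_0(\delta)=0.
\]
Here $\delta=\mu/\sqrt d$ on $D$, and $\delta=0$ on $D'$.

Write $Y_t=Y_t(0)$, which is a centered Gaussian process, and let $v=\E\sin^2Y_T\in(0,\frac12]$. For fixed $T$ and $|\delta|\le1$, the first two $\delta$-derivatives of $Y_T(\delta)$ are bounded uniformly in the noise. Taylor's theorem gives
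\[
\E\sin Y_T(\delta)=\delta\sum_{t\in\I}c'^{\,T-t}\,\E[\cos Y_T\cos(c'Y_{t-1})]+O(\delta^2).
\]
Apply the central limit theorem for bounded triangular arrays, given $J$, as $d\to\infty$. The statistic $(dv)^{-1/2}\sum_i\sin X_T^{(i)}$ converges in law to $\N(0,1)$ on $D'$. On $D$ it converges to $\N(S,1)$, where
\[
S=S(J)=\frac\mu{\sqrt v}\sum_{t\in\I}c'^{\,T-t}\,\E[\cos Y_T\cos(c'Y_{t-1})].
\]
For centered jointly Gaussian $Y,Y'$, we have $2\E[\cos Y\cos Y']=\E\cos(Y+Y')+\E\cos(Y-Y')>0$. So every term of $S$ is positive. For $t=T$, the expectation equals $e^{-1/2}\,\E\cos^2(c'Y_{T-1})\ge e^{-1/2}/2$. Thus
\begin{equation}\label{eq:S}
S>0\ \text{ always},\qquad S^2\ge\frac{\mu^2}{2e}\ge\frac{\mu^2}6\ \text{ on the event }\{T\in\I\},
\end{equation}
and this event has probability $1/m$. Data processing and lower semicontinuity give $\eps^*\ge R_\alpha(P\|Q)$ for this $S$.

\para{Proof of Proposition~\ref{prop:public}} If $J$ is released, apply the same limit argument to the pair consisting of $J$ and the statistic. By Jensen's inequality and \eqref{eq:S}, the worst-case loss is at least
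\[
\frac1{\alpha-1}\log\E e^{\alpha(\alpha-1)S^2/2}\ge\frac\alpha2\,\E S^2\ge\frac{\eps_1}{6m}.
\]
This proves the proposition. \qed

\para{Lower bound in Theorem~\ref{thm:all}} Keep only the part of the mixture with $T\in\I$, and apply \eqref{eq:mean} to it. Since $\alpha/(\alpha-1)\le2$,
\begin{equation}\label{eq:low1}
\eps^*\ge\alpha\mu^2/12-2\log m.
\end{equation}
Next let $p=\lfloor\alpha\rfloor\ge\alpha/2$, and let $S_1,\dots,S_p$ be independent copies of $S$. Gaussian integration gives
\[
e^{(p-1)R_p(P\|Q)}=\E\prod_{i<i'}e^{S_iS_{i'}}.
\]
Each factor is a positive nondecreasing function of the independent positive variables $S_i$. By Harris' inequality, the expectation of the product is at least the product of the expectations. With \eqref{eq:S}, this yields
\begin{equation}\label{eq:low2}
\eps^*\ge\frac\alpha4\log\Big(1+\frac{e^{\mu^2/6}-1}{m^2}\Big).
\end{equation}

Put $z=\mu/7$. The first term of $F(z)$ is at most $\egd\le\eps^*$. The second term is also at most $\eps^*$:
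\begin{itemize}
\item If $\alpha z^2>\log m$, then \eqref{eq:low1} gives $\eps^*\ge(\frac{49}{12}-2)\alpha z^2\ge\alpha z^2$.
\item Otherwise, let $x=(e^{z^2}-1)/m^2\le(\sqrt m-1)/m^2\le\frac18$. By convexity, $e^{\mu^2/6}-1\ge8(e^{z^2}-1)$. So \eqref{eq:low2} gives $\eps^*\ge\frac\alpha4\log(1+8x)\ge\alpha x$.
\end{itemize}
By \eqref{eq:scale}, we conclude that $\eps^*\ge F(z)/2\ge F(z/\sqrt2)\ge F(\mu/10)$. \qed

\end{document}
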